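\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\sign}{{\rm sign}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\ve}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{What conditional Kendall tests of quasi-independence can miss:
a sharp bound under continuing entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For left-truncated right-censored data, Choi, Tsai and Paik introduced
quasi-independence tests indexed by a function of two entry times and a function
of two exit times. When censoring may depend on entry, their theorem takes the
second function to be the sign. We determine how much dependence can escape all
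of these sign tests, assuming that hazards are continuous and that subjects enter
at all ages. If every subject exits at rate at least $b(t)$ and every sign
statistic estimates zero, then the concordance of two subjects at risk at age $s$
is at most $\exp\{-2\int_s^\infty b(t)\,dt\}$. The sign tests therefore
characterize quasi-independence when the integral diverges. For every continuous
integrable $b$, we construct uncensored alternatives that no sign test detects
and that come arbitrarily close to the bound. We also give an undetectable
alternative in closed form. Finally, when censoring is quasi-independent of entry
and the entry density is positive and continuous, sign tests come arbitrarily
close to full Pitman efficiency against any given bounded local perturbation of
the relative risk.
\\

\noindent {\bf Keywords:} Conditional Kendall's tau; Consistency; Coupling;
Left-truncation; Puri--Rubin characterization; Quasi-independence testing.
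\end{abstract}

\section{Introduction}\label{sec:intro}

In a cohort with delayed entry, a subject is observed only if he or she survives
to the age of entry. The usual risk-set methods \citep{Andersen1993} require that
the hazard of failure at a given age be the same whatever the age of entry. This
hypothesis is called quasi-independence, and \citet{Tsai1990} tested it by
Kendall's tau among comparable pairs. Other tests were given by
\citet{Jones1992}, \citet{Chen1996}, \citet{Martin2005} and \citet{Emura2010}.

\citet{Choi2019} placed several of these tests in one class. A member of the
class averages, over comparable pairs, a skew-symmetric function $g$ of the entry
times multiplied by a skew-symmetric function $h$ of the exit times. The function
$g$ is arbitrary. For $h$, their theorem requires the sign function unless
censoring is also quasi-independent of entry, a condition which they reject for
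the Channing House data. We call the members with $h=\sign$ the \emph{sign
tests}. Two questions arise: (1) can every departure from quasi-independence be
detected by a sign test with a suitable $g$? (2) if not, how large can an
undetected departure be?

For complete bivariate data the answer to the first question is plainly no. If
the conditional laws of the second variable are symmetric about a common centre,
every sign statistic has mean zero, however much the scales differ. Truncated
data behave differently when entry continues at all ages. Assuming continuous
hazards, we show that the largest concordance at age $s$ that can be hidden from
all sign tests is
\[
\exp\Big\{-2\int_s^\infty b(t)\,dt\Big\},
\]
as a supremum over the laws whose exit hazard is at least $b$. The upper bound
allows censoring to depend on entry. The matching examples have no censoring, and
they are smooth when $b$ is smooth. Thus the sign tests characterize
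quasi-independence in this class of laws if and only if $b$ is not integrable.

The paper is arranged as follows. Section \ref{sec:existing} fixes notation and
reviews earlier work. Section \ref{sec:main} gives the bound, its sharpness and
explicit examples. Section \ref{sec:ARE} finds the best efficacy available from
the choice of $g$. Section \ref{sec:conclusion} contains concluding remarks, and
the proofs are collected in the Appendix.

\section{Existing methods}\label{sec:existing}

Write $L\ge0$, $X$ and $C$ for the entry, failure and censoring times, and put
$T=\min(X,C)$ and $\delta=I(X\le C)$. We observe $n$ independent copies of
$(L,T,\delta)$. All probabilities refer to the sampled population, in which
$L<X$. The first assumption below is that of \citet{Choi2019} and is in force
throughout. The other two are used where stated.

\begin{assumption}\label{A1}
Given $L$, the times $X$ and $C$ are independent, and $C>L$ almost surely.
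\end{assumption}
\begin{assumption}\label{A2}
Given $L=l$, the times $X$ and $C$ have hazards $\lambda(t|l)$ and $\psi(t|l)$,
which are jointly continuous on $\{0\le l\le t<\infty\}$. The exit hazard
$\gamma=\lambda+\psi$ satisfies $\int_l^\infty\gamma(t|l)\,dt=\infty$ for every
$l$.
\end{assumption}
\begin{assumption}[Continuing entry]\label{A3}
The support of $L$ is $[0,\infty)$.
\end{assumption}

Uncensored data correspond to $\psi=0$. The quasi-independence hypothesis $H_0$
says that $\lambda(t|l)$ is the same for all $l\le t$ in the support of $L$. We
write $H_0^C$ for the same statement about $\psi$.

\subsection{The class of Choi, Tsai and Paik}

A pair is comparable if $\max(L_i,L_j)<\min(T_i,T_j)$ and the earlier exit is a
failure. Denote this event by $\Lambda_{ij}$. For skew-symmetric $g$ and $h$, let
\[
\kappa(g,h)=E\{g(L_1,L_2)h(T_1,T_2)\mid\Lambda_{12}\},
\]
and let $\widehat\kappa(g,h)$ be the corresponding average over the comparable
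pairs in the sample. We write $h=\sign$ for $h(s,t)=\sign(s-t)$. Taking
$g=h=\sign$ gives the statistic of \citet{Tsai1990}, and taking $g(l,m)=l-m$ with
$h=\sign$ gives a weighted score statistic of \citet{Jones1992}. Put
\begin{equation}\label{eqn:proj}
V_{g,h}=E\{g(L_1,L_2)h(T_1,T_2)I(\Lambda_{12})\mid L_1,T_1,\delta_1\},
\qquad \varphi(g,h)=E(V_{g,h}^2).
\end{equation}
When we speak of a test, we suppose that its kernel is square integrable and that
$\varphi(g,h)>0$. If $\kappa(g,h)=0$, the central limit theorem for
$U$-statistics gives
\begin{equation}\label{eqn:chisq}
n\,\widehat\kappa(g,h)^2\,\pr(\Lambda_{12})^2/\{4\varphi(g,h)\}
\longrightarrow\chi^2_1
\end{equation}
in distribution. \citet{Choi2019} proved that $\kappa(g,h)=0$ under $H_0$,
provided that $h=\sign$ or $H_0^C$ holds. They proposed to check $H_0^C$ by sign
tests with failure and censoring interchanged.

\subsection{Omnibus tests}

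Tests aimed at general alternatives were developed by \citet{Chiou2018} and
\citet{Tenzer2022}. \citet{Fernandez2020} proved consistency against general
alternatives for a test that maximizes the statistic of \citet{Emura2010} over a
rich set of weights. Those weights vary with both the entry time and the failure
time, so they can isolate a departure at any age. A sign test records only which
member of a pair failed first, and their result does not cover it.

\subsection{The Puri--Rubin characterization}\label{subsec:PR}

One case of our first question is classical. Suppose that there is no censoring
and that $W=X-L$ is continuous and independent of $L$. Under Assumption \ref{A3},
all the $\kappa(g,\sign)$ vanish exactly when $\pr(W_1-W_2>u)=\pr(W_1>u)/2$ for
every $u\ge0$, that is, when $|W_1-W_2|$ has the law of $W_1$. This equation was
studied by \citet{Puri1970}; see also \citet{Lau1982} and \citet{Stadje1994}. Its
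only continuous solutions are exponential, and they satisfy $H_0$. It also has the
lattice solutions
\begin{equation}\label{eqn:PR}
\pr(W=0)=\frac{1-q}{2},\qquad \pr(W=j)=\frac{1-q^2}{2}\,q^{j-1}\quad(j\ge1),
\qquad 0<q<1 .
\end{equation}
These results concern a single law $W$. We allow a different law for each entry
time, and we allow censoring. Theorem \ref{thm2} and Example \ref{ex1} show that
the lattice behaviour \eqref{eqn:PR} then persists among laws with positive
densities.

\section{A sharp bound for the sign tests}\label{sec:main}

Call a law \emph{balanced} if $\kappa(g,\sign)=0$ for every bounded measurable
skew-symmetric $g$. By truncating $g$, the same then holds whenever the kernel is
integrable. Under a balanced law every sign test obeys \eqref{eqn:chisq}, so its
power tends to its nominal level.

To compare balance with $H_0$, put $\sigma_{ij}=\sign(T_j-T_i)I(\Lambda_{ij})$
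and define the \emph{concordance at age $s$} by
\[
D_s(l,m)=E\{\sigma_{12}\mid L_1=l,\ L_2=m,\ \min(T_1,T_2)>s\},\qquad l,m\le s.
\]
For two subjects at risk at age $s$, this is the probability that the first fails
while the second is still at risk, minus the probability of the reverse. It is
skew-symmetric and lies in $[-1,1]$. Conditioning on the entry times gives
\begin{equation}\label{eqn:kappaD}
\kappa(g,\sign)\,\pr(\Lambda_{12})
=-2E\{g(L_1,L_2)\,I(L_1<L_2<T_1)\,D_{L_2}(L_1,L_2)\}.
\end{equation}

\begin{lemma}\label{lem1}
Under Assumptions \ref{A1} and \ref{A2}, $D$ is jointly continuous and
\begin{equation}\label{eqn:ode}
\partial_sD_s(l,m)=\{\gamma(s|l)+\gamma(s|m)\}D_s(l,m)-\lambda(s|l)+\lambda(s|m).
\end{equation}
If Assumption \ref{A3} also holds, then $H_0$ is equivalent to $D_s(l,m)=0$ for
all $l,m\le s$, and balance is equivalent to $D_m(l,m)=0$ for all $l\le m$.
\end{lemma}

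Thus $H_0$ asks that each pair be evenly matched at every age, whereas the sign
tests examine a pair only when its later member enters. The problem is to control
a function of three variables by its values on a two-dimensional boundary.

\subsection{An upper bound on the hidden concordance}

Let $b$ be a continuous nonnegative function on $[0,\infty)$, and write
$B(s)=\int_s^\infty b(t)\,dt\in[0,\infty]$.

\begin{theorem}\label{thm1}
Let Assumptions \ref{A1}--\ref{A3} hold, and suppose that $\gamma(t|l)\ge b(t)$
for all $l\le t$.
\begin{enumerate}
\item[(a)] If the law is balanced, then $|D_s(l,m)|\le e^{-2B(s)}$ for all
$l,m\le s$. In particular, when $B(0)=\infty$, the law is balanced if and only if
$H_0$ holds.
\item[(b)] If $B(0)=\infty$ and also $\gamma(t|l)\le Kb(t)$ for a constant $K$,
then
\[
\sup_{l\le m}|D_m(l,m)|\ \ge\ \frac1{K+1}\,\sup_{s}\sup_{l,m\le s}|D_s(l,m)|.
\]
\end{enumerate}
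\end{theorem}

The hypothesis $H_0^C$ is not needed. A function $b$ with $B(0)=\infty$ exists
whenever the exit hazard is bounded away from zero, and also whenever the ratios
$\gamma(t|l)/\gamma(t|m)$ are bounded. Part (b) says that in the latter case a
fixed fraction of the largest concordance is already present at entry.

The idea of the proof is to follow three rooms of a retirement home. Each room is
refilled, at every exit, by a new entrant of the same age. We add the three
pairwise concordances of the occupants in cyclic order. The failure hazards in
\eqref{eqn:ode} cancel in this sum, and balance makes it a martingale. On the
other hand, its expectation vanishes once two rooms have forgotten their first
occupants. A Doeblin coupling shows that each room forgets at rate at least $b$.

\subsection{Alternatives that approach the bound}

Neither the constant nor the exponent in Theorem \ref{thm1}(a) can be improved,
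for any $b$ or any $s>0$.

\begin{theorem}\label{thm2}
Let $b\ge0$ be continuous with $B(0)<\infty$, and let $s>0$ and $0<\ve<1$. There
is a hazard $\lambda(t|l)\ge b(t)$ which, with $\psi=0$, satisfies Assumption
\ref{A2} and
\[
D_m(l,m)=0\quad\mbox{for all }l\le m,\qquad D_s(0,s/2)\ge(1-\ve)e^{-2B(s)}.
\]
The resulting law is balanced for every distribution of $L$, and under Assumption
\ref{A3} it violates $H_0$. If $b$ is infinitely differentiable, so is $\lambda$.
\end{theorem}

For instance, take $b$ smooth and positive with a small integral, and let $L$ be
exponential. Then $(L,X)$ has a smooth positive density on the whole observable
region. There are two entry groups such that, among those alive at age $s$, a
member of the first dies before a member of the second with probability above
$0.99$. Nevertheless, the power of every sign test tends to its level.

The construction runs backward in time. We order the earlier entrants so that each
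tends to die before those that follow it. We then show that a long run of new
entrants, each evenly matched with everyone present, reproduces these concordances
with an exponentially small error. Compactness gives a law that is exactly
balanced on the whole half-line.

\subsection{Examples and consequences}\label{subsec:examples}

If continuity of the hazard is not required, there is a balanced alternative in
closed form.

\begin{example}\label{ex1}
Write a noninteger age as $\langle k,x\rangle=k+1/(1+e^{-x})$, with
$k\in\{0,1,\ldots\}$ and $x\in\mathbb R$. Fix $0<q<1$, let $L$ have any density,
and let there be no censoring. Given $L=\langle k,x\rangle$, draw independently
$W$ from \eqref{eqn:PR} and standard exponential variables $\xi$ and $\xi'$. Put
\[
X=\big\langle\, k+W,\ x+q^{k+W}\{q\xi-\xi' I(W>0)\}\,\big\rangle .
\]
The conditional density of $X$ is positive almost everywhere on $(L,\infty)$, and
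the law is balanced. However, for $l=\langle k',x'\rangle$, $m=\langle
k,x\rangle$ and any integer $j>\max(l,m)$,
\begin{equation}\label{eqn:ex1}
|D_j(l,m)|=\frac{1-q}{1+q}\big\{1-\exp(-|x-x'|/q^j)\big\}.
\end{equation}
\end{example}

In this example subjects tend to die near an anniversary of their entry, and ever
more exactly at higher ages. The next example is elementary. It shows that
Assumption \ref{A3} cannot be dropped from Theorem \ref{thm1}.

\begin{example}\label{ex2}
Suppose that nobody enters during an open interval $J$, and that there is no
censoring. Let $\Psi\ne0$ be smooth with compact support in $J$ and
$\int\Psi(t)e^{-t}dt=0$. Let $\phi$ be bounded and continuous, and not constant on
the part of the support of $L$ that precedes $J$. Given $L=l$, let the survival
function of $X$ be proportional to $e^{-t}+\ve\phi(l)\Psi(t)$ for $t\ge l$. For
small $\ve>0$ this law is balanced and violates $H_0$, and its hazard is
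$1+O(\ve)$ uniformly.
\end{example}

The failure in Theorem \ref{thm2} does not occur for kernels of Spearman's type.
Suppose that Assumptions \ref{A1}--\ref{A3} hold without censoring, and let
$h(s,t)=\phi(s)-\phi(t)$ with $\phi$ bounded, continuous and strictly increasing.
Put $\mu(t|l)=E\{\phi(X)\mid L=l,X>t\}$. If $\kappa(g,h)=0$ for all bounded $g$,
then $\mu(t|l)=\mu(t|t)$ for $l\le t$, by the argument of Lemma \ref{lem1}. Since
$\lambda(t|l)=\partial_t\mu(t|l)/\{\mu(t|l)-\phi(t)\}$, the hypothesis $H_0$
follows.

Theorem \ref{thm1} has two statistical consequences. List as $g_1,g_2,\ldots$ the
functions $I(l\in J,m\in J')-I(m\in J,l\in J')$, where $J$ and $J'$ are intervals
with rational endpoints and $J$ lies to the left of $J'$. Put
$U_{n,r}=\binom n2^{-1}\sum_{i<j}g_r(L_i,L_j)\sigma_{ij}$.

\begin{corollary}\label{cor1}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
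\item[(a)] Reject $H_0$ when $\lfloor n/2\rfloor U_{n,r}^2>2\log\{2r(r+1)/\alpha\}$
for some $r\le n$. This test has level at most $\alpha$ for every $n\ge2$. It is
consistent against every alternative with
$\int_0^\infty\min_{l\le t}\gamma(t|l)\,dt=\infty$.
\item[(b)] Suppose that $H_0$ holds and $X$ is finite almost surely. Then $H_0^C$
holds if and only if the law of $(L,T,1-\delta)$ is balanced.
\end{enumerate}
\end{corollary}

Part (b) concerns the check of $H_0^C$ proposed by \citet{Choi2019}. It needs no
lower bound on the censoring hazard, because under $H_0$ the failure hazard serves
as $b$.

\section{Asymptotic relative efficiencies}\label{sec:ARE}

\citet{Choi2019} compared the efficacies of three sign tests and asked which $g$
and $h$ suit other settings. We find the best efficacy in the whole class when
entry continues and $H_0^C$ holds, so that every $h$ is allowed.

Fix a null law with hazards $\lambda(t)$ and $\psi(t)$. For a bounded measurable
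function $a$, consider the contiguous alternatives
\[
H_1^n:\quad \lambda(t|l)=\lambda(t)\{1+n^{-1/2}a(l,t)\},
\]
with $\psi$ and the law of $L$ held fixed. Let $Y(t)=I(L<t\le T)$ and
$M(t)=\delta I(T\le t)-\int_0^tY(u)\lambda(u)\,du$. The score of one observation is
$\int a(L,t)\,dM(t)$. By the H\'ajek projection and Le Cam's third lemma, the
limit in \eqref{eqn:chisq} becomes noncentral under $H_1^n$, with parameter
\[
{\rm eff}(g,h)=\Big[E\Big\{V_{g,h}\int a(L_1,t)\,dM_1(t)\Big\}\Big]^2
\Big/\varphi(g,h).
\]
Put $\bar a(t)=E\{a(L,t)\mid Y(t)=1\}$ and
$\mathcal I(a)=E[\delta\{a(L,T)-\bar a(T)\}^2]$. This is the efficient information
in the Cox model with covariate $a(L,t)$; see \citet[Chapter VIII]{Andersen1993}.

\begin{theorem}\label{thm3}
Let the null law satisfy Assumptions \ref{A1} and \ref{A2}, $H_0$ and $H_0^C$, and
let $L$ have a density that is positive and continuous on $(0,\infty)$. For every
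bounded $a$ with $\mathcal I(a)>0$,
\[
\sup_{g\ {\rm bounded}}{\rm eff}(g,\sign)=\sup_{g,h}{\rm eff}(g,h)=\mathcal I(a).
\]
\end{theorem}

In this setting, therefore, no function $h$ improves on the sign once $g$ is
chosen freely. The proof gives a formula for nearly optimal $g$. The formula
depends on $a$ and on the null law.

\section{Concluding remarks}\label{sec:conclusion}

With continuous hazards and continuing entry, the concordance at age $s$ that can
be hidden from all sign tests has supremum $e^{-2B(s)}$. A common risk of exit
with infinite integral thus makes the sign tests sufficient to characterize
quasi-independence. No integrable lower bound on the hazard does so. A gap in the
entry distribution, including the end of a bounded entry window, permits
undetectable alternatives even with nearly constant hazards.

We have not studied power in small samples. The test in Corollary \ref{cor1} is
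conservative and serves only to establish consistency. We do not know whether the
constant in Theorem \ref{thm1}(b) is best possible, or whether sign tests remain
fully efficient when $H_0^C$ fails.

\section*{Appendix}
\subsection*{A. Proofs of the main results}

\begin{proof}[{\bf Proof of Lemma \ref{lem1}}]
Put $y(s,t)=\exp[-\int_s^t\{\gamma(u|l)+\gamma(u|m)\}du]$. For $\tau\ge s$,
\[
D_s(l,m)=\int_s^\tau y(s,t)\{\lambda(t|l)-\lambda(t|m)\}\,dt+y(s,\tau)D_\tau(l,m).
\]
Differentiation in $s$ gives \eqref{eqn:ode}. The integral is continuous in
$(s,l,m)$. The last term is at most $y(s,\tau)$ in absolute value, and by Dini's
theorem $y(s,\tau)\to0$ locally uniformly in $(s,l,m)$ as $\tau\to\infty$. Hence
$D$ is continuous, and $D=0$ under $H_0$. Conversely, $D=0$ implies $H_0$ by
\eqref{eqn:ode}.

If $D_m(l,m)=0$ for all $l\le m$, the law is balanced by \eqref{eqn:kappaD}.
Otherwise, by continuity, $D_m(l,m)$ has a constant nonzero sign on a rectangle
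$J\times J'$ with rational endpoints, where $J$ lies to the left of $J'$. By
\eqref{eqn:kappaD} and Assumption \ref{A3}, the corresponding function $g_r$ of
Section \ref{subsec:examples} has $\kappa(g_r,\sign)\ne0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
Fix $l,m\le s$. Let $R_1,R_2,R_3$ be independent Markov jump processes on
$[s,\infty)$, started from $l$, $m$ and $s$ respectively. At time $t$, a process in
state $x$ jumps to state $t$ at rate $\gamma(t|x)$. Thus $R_i(t)\in[0,t]$ is the
entry time of the occupant of room $i$. The rates are bounded on bounded time
intervals. Write $R=(R_1,R_2,R_3)$, and for a skew-symmetric function $F$ put
\[
F^\circ(x_1,x_2,x_3)=F(x_1,x_2)+F(x_2,x_3)+F(x_3,x_1).
\]

We first compute the drift of the concordance. For two rooms in states $x$ and $y$
at time $t$, it equals
\[
\partial_tD_t(x,y)+\gamma(t|x)\{D_t(t,y)-D_t(x,y)\}
+\gamma(t|y)\{D_t(x,t)-D_t(x,y)\}.
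\]
By \eqref{eqn:ode}, this is $\lambda(t|y)-\lambda(t|x)+F_t(x,y)$, where
\[
F_t(x,y)=D_t(x,t)\gamma(t|y)-D_t(y,t)\gamma(t|x).
\]
The terms in $\lambda$ cancel in the cyclic sum. Dynkin's formula therefore gives,
for $\tau>s$,
\begin{equation}\label{eqn:dynkin}
D_s(l,m)+D_s(m,s)-D_s(l,s)
=E\,D_\tau^\circ\{R(\tau)\}-\int_s^\tau E\,F_t^\circ\{R(t)\}\,dt .
\end{equation}

Next let $\beta(t)=\exp\{-\int_s^tb(u)\,du\}$. We claim that every bounded
skew-symmetric $F$ on $[0,t]^2$ satisfies
\begin{equation}\label{eqn:doeblin}
|E\,F^\circ\{R(t)\}|\le\beta(t)^2\sup|F^\circ|.
\end{equation}
Generate the jumps of $R_i$ from a Poisson process of rate $b$ together with
further jumps at rate $\gamma-b$. At a Poisson point $u$ the state becomes $u$,
whatever it was before. Hence, given that there is a Poisson point in $(s,t]$, the
law of $R_i(t)$ does not depend on $i$. The law of $R_i(t)$ thus has the form
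$\{1-\beta(t)\}\nu+\beta(t)\nu_i$, with probability measures $\nu$ and $\nu_i$.
Expand the cyclic sum bilinearly. The terms in $\nu\otimes\nu$ vanish by
skew-symmetry, and the term in $\nu\otimes\nu_i$ cancels that in
$\nu_i\otimes\nu$. What remains is
$\beta(t)^2\int F^\circ\,d(\nu_1\otimes\nu_2\otimes\nu_3)$, which proves
\eqref{eqn:doeblin}.

We also have $|D_t^\circ|\le1$. Indeed, $D_t^\circ$ is the expectation of
$\sigma_{12}+\sigma_{23}+\sigma_{31}$ for three independent subjects at risk at
$t$. If $T_1<T_2<T_3$, this sum equals $\delta_1+\delta_2-\delta_1=\delta_2$.
Relabelling the subjects changes at most its sign.

For (a), Lemma \ref{lem1} gives $F_t=0$ and $D_s(l,s)=D_s(m,s)=0$. By
\eqref{eqn:dynkin} and \eqref{eqn:doeblin}, $|D_s(l,m)|\le\beta(\tau)^2$. Now let
$\tau\to\infty$. The last assertion of (a) follows from Lemma \ref{lem1}.

For (b), let $\eta=\sup_{x\le t}|D_t(x,t)|$, the supremum being over $x$ and $t$.
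The number $F_t^\circ(x_1,x_2,x_3)$ is twice the signed area of the triangle with
vertices $(D_t(x_i,t),\gamma(t|x_i))$. This triangle lies in the rectangle
$[-\eta,\eta]\times[b(t),Kb(t)]$, so it has at most half the area of that
rectangle. Hence $|F_t^\circ|\le2\eta(K-1)b(t)$. Since $\beta(\tau)\to0$ and
$\int_s^\infty2b\beta^2\,dt=1$, \eqref{eqn:dynkin} and \eqref{eqn:doeblin} yield
$|D_s(l,m)|\le2\eta+(K-1)\eta$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor1}}]
The kernel of $U_{n,r}$ lies in $[-1,1]$, so the inequality of
\citet{Hoeffding1963} gives
$\pr(|U_{n,r}-EU_{n,r}|>u)\le2\exp(-\lfloor n/2\rfloor u^2/2)$. Under $H_0$ all the
means are zero, and the probability of rejection is at most
$\sum_r\alpha/\{r(r+1)\}=\alpha$. Under an alternative as in (a), apply Theorem
\ref{thm1}(a) with the continuous function $b(t)=\min_{l\le t}\gamma(t|l)$. The law
is not balanced, so by the proof of Lemma \ref{lem1} some fixed $r$ has
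$EU_{n,r}\ne0$. The same inequality then shows that the power tends to one.

For (b), apply Theorem \ref{thm1}(a) with $\lambda$ and $\psi$ interchanged. Take
for $b$ the common failure hazard, whose integral is infinite because $X$ is
finite.
\end{proof}

The proof of Theorem \ref{thm2} rests on a matrix recursion. Fix $0<\theta<1$.
\emph{Step $k$} takes a skew-symmetric matrix $A_{k+1}$ indexed by
$\{0,\ldots,k\}$, together with numbers $1\le w_k\le e_k$, and computes
\begin{gather}
c_k=\max\{\theta,\ \max_iA_{k+1}(i,k)\},\qquad
z_{ki}=\frac{c_k-A_{k+1}(i,k)}{w_k}\ \ge0,\label{eqn:z}\\
A_k(i,j)=\frac{A_{k+1}(i,j)+w_k(z_{ki}-z_{kj})}{e_k(1+z_{ki})(1+z_{kj})},
\qquad i,j\le k.\label{eqn:step}
\end{gather}
These quantities are continuous in $(A_{k+1},w_k,e_k)$. Row and column $k$ of $A_k$
vanish. We therefore regard $A_k$ as indexed by $\{0,\ldots,k-1\}$, and border it
with zeros when index $k$ is needed. With this convention \eqref{eqn:z} also
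defines $z_{k,k+1}$, and $z_{kk}=z_{k,k+1}=c_k/w_k$. For a total order $\prec$, let
$A^\prec$ be the skew-symmetric matrix with $A^\prec(i,j)=\theta$ whenever
$i\prec j$.

\begin{lemma}\label{lem2}
Let $\prec$ order the ``old'' indices $0,\ldots,k^*-1$, and let $N\ge1$. Extend
$\prec$ by inserting the ``new'' indices $k^*,\ldots,k^*(N+1)-1$ in increasing
order, $N$ of them immediately before each old index. Starting from $A^\prec$, run
steps $k=k^*(N+1)-1,\ldots,k^*$ with $w_k=e_k=1$. Then for all old $i$ and $j$,
\[
|A_{k^*}(i,j)-A^\prec(i,j)|\le8\theta^{N+1}/(1-\theta).
\]
Moreover, each old $i$ has $z_{ki}=2\theta$ at one of these steps.
\end{lemma}

\begin{proof}
Put $\zeta_0=2\theta$, $\zeta_{r+1}=\theta\zeta_r/(1+\zeta_r)$ and
$x_r=\theta-\zeta_r$. Then
\[
0\le\zeta_r\le2\theta^{r+1},\qquad |x_r|\le\theta,\qquad
x_{r+1}=\frac{x_r+\zeta_r}{1+\zeta_r}.
\]
At step $k$, call an index $i\le k$ \emph{waiting} if $i\preceq k$, and
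\emph{passed} otherwise. A passed index is old and stays passed at the later steps.
We claim that the input of each step has two properties:
\begin{enumerate}
\item[(i)] it agrees with $A^\prec$ on pairs of waiting indices;
\item[(ii)] if $i$ is passed, and was passed at exactly $r$ earlier steps, then its
$(i,j)$ entry is $x_r$ for every waiting $j$.
\end{enumerate}
Both hold at the first step, since $x_0=-\theta$. Suppose that they hold at step
$k$. Then $c_k=\theta$. Every waiting $j\ne k$ has $z_{kj}=0$, and an index $i$ as
in (ii) has $z_{ki}=\zeta_r$. By \eqref{eqn:step}, entries between waiting indices
other than $k$ are unchanged, and the entries in (ii) with $j\neq k$ become
$x_{r+1}$. An index that is newly passed at the next step has entry $-\theta=x_0$
against those still waiting. This proves the claim. It also proves the last
assertion of the lemma, since $\zeta_0=2\theta$.

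Now take old indices $i\prec j$. There are $r_0\ge N$ steps at which $j$ is passed
and $i$ is waiting. Let $a_r$ be the $(i,j)$ entry after $r$ further steps. Then
$a_0=-x_{r_0}=x_0+\zeta_{r_0}$ and
\[
a_{r+1}=\frac{a_r+\zeta_r-\zeta_{r_0+r}}{(1+\zeta_r)(1+\zeta_{r_0+r})}.
\]
Consequently
\[
(1+\zeta_{r_0+r})(a_{r+1}-x_{r+1})
=\frac{a_r-x_r-\zeta_{r_0+r}}{1+\zeta_r}-\zeta_{r_0+r}\,x_{r+1},
\]
so that $|a_{r+1}-x_{r+1}|\le|a_r-x_r|+2\zeta_{r_0+r}$. The run ends at some
$r\ge N$, where
\[
|a_r-\theta|\le\zeta_r+\zeta_{r_0}+2\sum_{u\ge r_0}\zeta_u
\le4\sum_{u\ge N}\zeta_u\le\frac{8\theta^{N+1}}{1-\theta}.\qedhere
\]
\end{proof}

For uncensored laws it is convenient to use the skew-symmetric bilinear form
\[
\omega_t(S,\widetilde S)=\int_t^\infty(S\,d\widetilde S-\widetilde S\,dS).
\]
If an entrant at $l$ has a continuous survival function proportional to $S^l$, then
$D_t(l,m)=\omega_t(S^l,S^m)/\{S^l(t)S^m(t)\}$. For continuous functions decreasing
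to zero, $|\omega_t(S,\widetilde S)|\le S(t)\widetilde S(t)$.

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
\emph{Choice of constants.} Put $\theta=1-\ve/2$, $\ve_1=\ve/2$ and $k_1=2$, and
order $0\prec1$. Suppose that $k_p$, $\ve_p$ and the order on $\{0,\ldots,k_p-1\}$
have been chosen. Let $\mathcal K_p$ be the compact set of skew-symmetric matrices
on these indices whose entries are within $\ve_p$ of those of $A^\prec$. Take $N_p$
with $8\theta^{N_p+1}/(1-\theta)\le\ve_p/2$, put $k_{p+1}=k_p(N_p+1)$, and extend
the order as in Lemma \ref{lem2}. Call steps $k_{p+1}-1,\ldots,k_p$ \emph{round
$p$}. By Lemma \ref{lem2} and continuity, there is $\ve_{p+1}\in(0,1)$ with the
following property.
\begin{quote}
$(*)$ If round $p$ starts in $\mathcal K_{p+1}$ and uses
$1\le w_k\le e_k\le1+\ve_{p+1}$, then it ends in $\mathcal K_p$, and every $i<k_p$
has $z_{ki}\ge\theta$ at one of its steps.
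\end{quote}
This completes the inductive choice.

Put $t_0=0$ and $t_1=s/2$. Since $B(t)\to0$, we can choose $s<t_2<t_3<\cdots$
tending to infinity with $\exp\{2B(t_{k_p})\}\le1+\ve_{p+1}$ for all $p$. Let $v_k$
be a smooth nonincreasing function on $[t_k,t_{k+1}]$, equal to $1$ near $t_k$ and
to $0$ near $t_{k+1}$. We take $v_1=0$ on $[s,t_2]$. Define
\[
W_k(t)=-\int_t^{t_{k+1}}\exp\Big(2\int_u^{t_{k+1}}b\Big)v_k'(u)\,du,\qquad
w_k=W_k(t_k),\qquad e_k=\exp\Big(2\int_{t_k}^{t_{k+1}}b\Big).
\]
These numbers satisfy the inequalities in $(*)$. Thus round $p$ maps
$\mathcal K_{p+1}$ continuously into $\mathcal K_p$. Start the recursion from
$A^\prec\in\mathcal K_p$, let $p\to\infty$, and extract a diagonal subsequence. We
obtain matrices $A_k$ that satisfy \eqref{eqn:z} and \eqref{eqn:step} for every
$k\ge0$, with $A_{k_p}\in\mathcal K_p$ for every $p$.

\emph{Entrants at the times $t_i$.} For $i\ge0$, define $S_i$ on
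$[t_{\max(i-1,0)},\infty)$ by $S_i(t_i)=1$ and
\[
S_i(t)=S_i(t_{k+1})\{1+z_{ki}v_k(t)\}\exp\Big(\int_t^{t_{k+1}}b\Big),
\qquad t_k\le t\le t_{k+1},\quad k\ge\max(i-1,0).
\]
Its hazard is $b-z_{ki}v_k'/(1+z_{ki}v_k)$. This is at least $b$ and equals $b$ near
each $t_k$, so it is continuous, and it is smooth if $b$ is. We have
$S_i(t_{k+1})\le S_i(t_k)/(1+z_{ki})$, so $(*)$ shows that $S_i(t)\to0$. Write
$P_k(i,j)=S_i(t_k)S_j(t_k)$. For $i,j\le k+1$ and $t_k\le t\le t_{k+1}$, direct
differentiation gives
\begin{equation}\label{eqn:omega}
\omega_t(S_i,S_j)=\omega_{t_{k+1}}(S_i,S_j)+P_{k+1}(i,j)(z_{ki}-z_{kj})W_k(t).
\end{equation}
Also $P_k(i,j)=P_{k+1}(i,j)\,e_k(1+z_{ki})(1+z_{kj})$. Comparing \eqref{eqn:omega}
at $t=t_k$ with \eqref{eqn:step}, we see that
$\omega_{t_k}(S_i,S_j)-P_k(i,j)A_k(i,j)$ is the same for all $k\ge\max(i,j)$. At
$k=k_p$ its absolute value is at most $3P_{k_p}(i,j)$, which tends to zero. Hence
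\begin{equation}\label{eqn:ident}
\omega_{t_k}(S_i,S_j)=P_k(i,j)A_k(i,j),\qquad i,j\le k.
\end{equation}

\emph{All entrants.} For $t_k\le m\le t_{k+1}$, put $\pi=W_k(m)/w_k\in[0,1]$. Give an
entrant at $m$ the survival function proportional to
\[
S^m(t)=\pi\frac{S_k(t)}{S_k(t_{k+1})}+(1-\pi)\frac{S_{k+1}(t)}{S_{k+1}(t_{k+1})},
\qquad t\ge m .
\]
For $m$ near $t_k$, on either side, $S^m$ is a multiple of $S_k$. Therefore
$\lambda(t|m)=-\partial_t\log S^m(t)$ is well defined and jointly continuous, and it
is smooth if $b$ is. It is a weighted average of the hazards of $S_k$ and
$S_{k+1}$, so it is at least $b(t)$. Since $S^m(t)\to0$, Assumption \ref{A2} holds.

Let $i\le k+1$. We have $z_{ki}-z_{kk}=z_{ki}-z_{k,k+1}=-A_{k+1}(i,k)/w_k$ and
$A_{k+1}(i,k+1)=0$. By \eqref{eqn:omega} and \eqref{eqn:ident},
\[
\frac{\omega_m(S_i,S_k)}{P_{k+1}(i,k)}=(1-\pi)A_{k+1}(i,k),\qquad
\frac{\omega_m(S_i,S_{k+1})}{P_{k+1}(i,k+1)}=-\pi A_{k+1}(i,k).
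\]
It follows that $\omega_m(S_i,S^m)=0$. Every $S^l$ with $l\le m$ is a linear
combination of $S_0,\ldots,S_{k+1}$, so $D_m(l,m)=0$. By \eqref{eqn:kappaD}, the law
is balanced for every distribution of $L$.

Finally, $S_0$ and $S_1$ both have hazard $b$ on $[s,t_2]$. By \eqref{eqn:ident} and
$A_2\in\mathcal K_1$,
\[
D_s(0,s/2)=\exp\Big(-2\int_s^{t_2}b\Big)A_2(0,1)\ge(\theta-\ve_1)e^{-2B(s)}
=(1-\ve)e^{-2B(s)}.
\]
Under Assumption \ref{A3}, Lemma \ref{lem1} shows that $H_0$ fails.
\end{proof}

\begin{proof}[{\bf Proof of Example \ref{ex1}}]
Let $\xi,\xi',\xi''$ be independent standard exponential variables and put
$Z=q\xi-\xi'$. Then $\pr(Z>0)=q/(1+q)$, and given $Z>0$ the variable $Z$ has the law
of $q\xi''$. Call the interval $(j,j+1)$ year $j$. Let $\nu_x$ be the sum over
$j\ge0$ of $q^j$ times the law of $\langle j,x+q^jZ\rangle$. The law of $X$ given
$L=\langle k,x\rangle$ is the normalized restriction of $\nu_x$ to $(L,\infty)$, and
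so has a density that is positive almost everywhere there.

Take $l=\langle k',x'\rangle<m=\langle k,x\rangle$. We must show that the integral of
$\sign(u'-u)$ over $u',u>m$ with respect to $\nu_{x'}(du')\nu_x(du)$ is zero. After
a shift and a change of scale, we may suppose that $k=0$, $x=0$ and $x'=\Delta$,
with $\Delta$ an arbitrary real number. Put
\[
p_0=\pr(\Delta+q\xi>\xi'),\qquad p_1=\pr(\Delta+q\xi>q\xi''),\qquad
p_2=\pr(\Delta+q\xi>\xi'+q\xi''),
\]
and $\chi(u)=E\,\sign(u+\xi-\xi'')=\sign(u)(1-e^{-|u|})$. If $Z'$ is an independent
copy of $Z$, then $Z'-Z$ has characteristic function
\[
\frac1{(1+t^2)(1+q^2t^2)}
=\frac1{1-q^2}\Big(\frac1{1+t^2}-\frac{q^2}{1+q^2t^2}\Big).
\]
Hence pairs lying in the same year $j\ge1$ contribute
\begin{equation}\label{eqn:tele}
\{q^{2j}\chi(\Delta/q^j)-q^{2j+2}\chi(\Delta/q^{j+1})\}/(1-q^2).
\end{equation}
The sum over $j\ge1$ telescopes to $q^2(2p_1-1)/(1-q^2)$. Pairs in two different
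positive years cancel by symmetry. Pairs with exactly one member in year $0$, and
pairs with both members in year $0$, contribute respectively
\[
\frac q{1-q}\Big(\frac q{1+q}-p_0\Big)\qquad\mbox{and}\qquad
\frac q{1+q}(2p_2-p_0).
\]
The total is $2q\{qp_1+(1-q)p_2-p_0\}/(1-q^2)$. The mixture of the laws of $q\xi''$
and $\xi'+q\xi''$ with weights $q$ and $1-q$ is standard exponential, as Laplace
transforms show; this is the identity behind the autoregression of
\citet{Gaver1980}. Thus the total is zero, and the law is balanced by
\eqref{eqn:kappaD}.

For \eqref{eqn:ex1}, take $\Delta=x'-x$, sum \eqref{eqn:tele} over the years from $j$
onward, and divide by the product $q^{2j}/(1-q)^2$ of the two remaining masses.
\end{proof}

\begin{proof}[{\bf Proof of Example \ref{ex2}}]
Put $S(t)=e^{-t}$. If $m\ge\sup J$, then $\omega_m(S,\Psi)=0$. If $m\le\inf J$,
integration by parts gives $\omega_m(S,\Psi)=2\int\Psi(t)e^{-t}dt=0$. By
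bilinearity and skew-symmetry, $D_m(l,m)=0$ for all $l\le m$ with $m\notin J$, so
the law is balanced. Survival functions with different values of $\phi(l)$ are not
proportional on $J$, so $H_0$ fails. The bound on the hazard holds because $\phi$
is bounded and $\Psi$ has compact support.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Let $f$ be the density of $L$. Put $Q(t)=\exp\{-\int_0^t(\lambda+\psi)\}$ and
$G(t)=\int_0^tf/Q$. For functions on $\{0<l<t\}$, define
\[
(u,v)=\iint_{l<t}u(l,t)v(l,t)Q(t)\lambda(t)\,dG(l)\,dt
=E\Big\{\int u(L,t)\,dM(t)\int v(L,t)\,dM(t)\Big\}.
\]
We have $\bar a(t)=\int_0^ta(l,t)\,dG(l)/G(t)$. The map $a\mapsto a-\bar a$ is
therefore an orthogonal projection, and $\mathcal I(a)=\|a-\bar a\|^2$.

For the upper bound, note that $(L,T,\delta)$ has null density
$G'(l)Q(t)\lambda(t)^\delta\psi(t)^{1-\delta}$. On $\Lambda_{12}$, interchanging
$L_1$ and $L_2$ preserves the joint density, the event $\Lambda_{12}$ and the sum
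$\int\bar a\,dM_1+\int\bar a\,dM_2$. It reverses the sign of the kernel, as in the
argument of \citet{Choi2019}. Hence $E(V_{g,h}\int\bar a\,dM_1)=0$. We may thus
replace $a$ by $a-\bar a$ in ${\rm eff}(g,h)$, and the Cauchy--Schwarz inequality
gives ${\rm eff}(g,h)\le\mathcal I(a)$.

For the lower bound, let $g$ be bounded. Under $H_0$ we have
$\sigma_{12}=\int Y_2\,dM_1-\int Y_1\,dM_2$. The second integral has mean zero given
the first observation and $L_2$. By \eqref{eqn:proj},
\[
V_{g,\sign}=-\int\widetilde g(L_1,t)\,dM_1(t),\qquad
\widetilde g(l,t)=Q(t)\int_0^tg(l,m)\,dG(m),
\]
so that ${\rm eff}(g,\sign)=(\widetilde g,a)^2/\|\widetilde g\|^2$.

Let $\phi$ be continuously differentiable with compact support in $\{0<l<t\}$, and
put $u=\phi-\bar\phi$ and $U(l,t)=u(l,t)/Q(t)$. Define a skew-symmetric $g$ by
\[
g(l,m)=\partial_2U(l,m)/G'(m),\qquad l<m,
\]
where $\partial_2$ is the derivative in the second argument. This $g$ is bounded,
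because $U(l,m)$ vanishes for $m$ outside a compact subset of $(0,\infty)$.
Differentiating $\int_0^lU(m,l)\,dG(m)=0$ in $l$ gives
$\int_0^lg(l,m)\,dG(m)=U(l,l)$. Also $\int_l^tg(l,m)\,dG(m)=U(l,t)-U(l,l)$. Adding
the two identities shows that $\widetilde g=u$, whence
\[
{\rm eff}(g,\sign)=(u,a-\bar a)^2/\|u\|^2.
\]
Such functions $\phi$ are dense for the norm $\|\cdot\|$. As $\phi\to a$ we have
$u\to a-\bar a$, and the efficacy tends to $\mathcal I(a)$.
\end{proof}

\end{document}
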